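# A PATH AND A PARITY BIT: PROVING THE EIGHT-KNOT BOUND WITHOUT A COMPUTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Boolean polynomial with four terms can force a ReLU multi-bias unit to use eight branches. Anonymous (2027) showed that $2^n-1$ branches suffice for every $n$-input Boolean function and that some five-input function needs at least eight. Their lower bound checks a machine-found truth table against 1,981,440 orderings of the cube. We prove the same theorem by hand, with the witness $u_1u_2+u_2u_3+u_3u_4+u_5 \pmod 2$. An average over four chains shows that the quadratic part changes value at least five times along every generic projection, apart from two configurations. The fifth input raises the count to eight, and ten explicit chains settle the two exceptions. The proof uses no external result.

## 1 INTRODUCTION

A multi-bias unit sees its input through one linear projection, and it needs a knot for each change of label along that projection. A lower bound must therefore hold for every way in which a linear form can order the cube. Anonymous (2027, Theorem 1) obtain the bound eight in dimension five by computation. They find a candidate by SAT-guided search, bound the integer weights needed to realize an ordering, scan 3,478,761 weight vectors, and test the candidate on all resulting orderings. We know of no other proof.

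We choose a witness whose form survives sign changes of the inputs, so that all sign patterns of the weights can be treated together. The argument has three parts:

1. A quadratic form supported on a four-vertex path changes value on exactly half of the elementary steps of each type. This gives at least four changes, and at least five outside two configurations (Section 3).
2. Adding a fifth input modulo two either gives eight changes directly or adds three to the count (Section 4).
3. For the two remaining configurations, we display the alternating chains (Section 5).

## 2 MULTI-BIAS UNITS AND LABEL CHANGES

**Definition.** A $K$-branch ReLU multi-bias unit is
$$F(z)=\sum_{k=1}^K a_k\,\mathrm{ReLU}(z+b_k),\qquad a_k,b_k\in\mathbb R .$$
It represents $T:\{-1,+1\}^n\to\{0,1\}$ if there are $w\in\mathbb R^n$ and $\theta\in\mathbb R$ such that $T(x)=1$ exactly when $F(\langle w,x\rangle)>\theta$. Let $K^*(n)$ be the maximum over $T$ of the least $K$ needed to represent $T$. Write $u_i=(1+x_i)/2$. Boolean formulas are read modulo two, while counts of changes are integers.

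**Theorem 1** (Completeness and an explicit hard function)**.** *For every $n$, $K^*(n)\le 2^n-1$. Every unit representing*
$$T=u_1u_2+u_2u_3+u_3u_4+u_5 \tag{1}$$
*has at least eight branches. In particular, $K^*(5)\ge 8$.*

The upper bound is linear interpolation. The lower bound starts from the following observation. Appendix A gives both short proofs.

**Lemma 1** (Each change costs a knot)**.** *If a $K$-branch unit represents $T$, then for some $w$ the values $\langle w,x\rangle$ are distinct and $T$ changes at most $K$ times when the cube is sorted by them.*

**Normal form.** Identify a vertex with the set $X=\{i:u_i=1\}$. We write sets as strings, so $134=\{1,3,4\}$ and $X5=X\cup\{5\}$. Sorting by $\langle w,x\rangle$ is the same as sorting by the weight $\sum_{i\in X}w_i$, and $X<Y$ means that $X$ has smaller weight. A *chain* is an increasing sequence of sets. Passing to a subsequence never increases the number of changes.

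A *path function* is a function on the subsets of $1234$ of the form
$$g=\sum_{ij\in P}u_iu_j+\sum_{i=1}^4 s_iu_i+s_0,\qquad s_i\in\{0,1\},$$
where $P$ is a path through the four vertices in any order. Negating an input replaces $u_i$ by $u_i+1$, which affects only the affine part of (1). Permuting the first four inputs relabels the path. We may therefore assume that
$$T=g+u_5,\qquad 0<w_1<w_2<w_3<w_4,\qquad t:=w_5>0,$$
where $g$ is a path function and all 32 subset weights are distinct.

Let $m$ be the number of changes of $T$ along all 32 sets, and let $c$ be the number of changes of $g$ along the 16 subsets of $1234$. By Lemma 1, it suffices to prove $m\ge 8$.

Two further operations preserve $m$, $c$ and $P$. One adds a constant to $g$. The other, *reversal*, replaces $g(X)$ by $g(1234\setminus X)$; it preserves the counts because taking complements reverses the order.

## 3 THE PATH FORCES FIVE CHANGES, WITH TWO EXCEPTIONS

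We move between subsets of $1234$ by *steps*. A step of type 1 inserts the element 1. A step of type $i\in\{2,3,4\}$ replaces the element $i-1$ by the absent element $i$. There are eight steps of type 1 and four of each other type. A step of type $i$ raises the weight by
$$d_i=w_i-w_{i-1}>0,\qquad w_0:=0 .$$
Put $[X,Y]=1$ if $g(X)\ne g(Y)$, and $[X,Y]=0$ otherwise.

**Lemma 2** (Balanced steps)**.** *Let $g$ be a path function.*

*(a) Exactly half of the steps of each type change $g$.*

*(b) For each $\delta\in\{0,1\}$ there is a chain $A<B<C$ with $[A,B]=[B,C]=\delta$ that consists of a step of type 1 and a step of type 2, in some order.*

*Proof.* (a) Along a step of type 1, the increment of $g$ is a constant plus the sum of $u_j$ over the neighbors $j$ of 1. Along a step of type $i\ge2$, it is a constant plus the sum of $u_j$ over those $j\notin\{i-1,i\}$ adjacent to exactly one of $i-1$ and $i$. In a four-vertex path these sums are nonempty, so they take each value equally often.

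(b) For $X\subseteq 34$, the chain $X<X1<X2<X12$ has steps of types $1,2,1$. Suppose first that $12$ is an edge. By (a), we can choose $X$ with $[X1,X2]=\delta$. Exactly one of the two outer steps changes $g$, so one of them completes the required chain.

If $12$ is not an edge, the neighborhoods of 1 and 2 are distinct nonempty subsets of $34$, hence linearly independent modulo two. The pair $\big(g(X1)+g(X),\,g(X2)+g(X)\big)$ therefore takes all four values. Choose $X$ for which it is $(\delta,0)$, and use $X<X1<X2$. □

**Proposition 1** (Four-chain average)**.** *Every path function $g$ changes at least four times along some chain of steps from $\emptyset$ to $1234$. Thus $c\ge4$. If $c=4$, then up to reversal and an additive constant, $g$ is one of*
$$g_j=u_1u_3+u_2u_4+u_1u_j+u_4,\qquad j\in\{2,4\}.$$

*Proof.* Consider the four chains
$$
\emptyset,\ 1,\ 2,\quad
\left\{\begin{array}{ccccc}
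3,&4,&14,&24,&34\\
3,&13,&14,&24,&34\\
12,&13,&23,&24,&124\\
12,&13,&23,&123,&124
\end{array}\right\},\quad 134,\ 234,\ 1234 .
$$
Together they use every step of types 1 and 4 once and every step of types 2 and 3 twice, except that six steps have additional uses. These six appear in (2), with the number of additional uses as coefficient. By Lemma 2(a), the regular uses contribute $4+2+2(2+2)=14$ changes. The total over the four chains is therefore
$$
S=14+3\big([\emptyset,1]+[234,1234]\big)+2\big([1,2]+[134,234]\big)+[2,12]+[34,134]. \tag{2}
$$
Since $S>12$, one chain has at least four changes.

Now suppose $c=4$, so that $S\le16$. Then $[\emptyset,1]=[234,1234]=0$, which means that $s_1=0$ and vertex 1 has degree two. Let $e=1$ if $12$ is an edge and $e=0$ otherwise. Then $[2,12]=[34,134]=e$, and
$$S=14+2\big([1,2]+[134,234]+e\big).$$
Modulo two, these two brackets equal $s_2$ and $s_2+\deg(2)$. If $e=1$, both must vanish, so $s_2=0$ and $\deg(2)=2$. If $e=0$, then $13$ and $14$ are edges and $\deg(2)=1$. Exactly one bracket is then 1, and after a possible reversal we again have $s_2=0$.

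In both cases $S=16$, so each chain has exactly four changes and $g(1234)=g(\emptyset)$. Since $P$ has three edges, this gives $s_3+s_4=1$. Take $s_0=0$ and write $s=s_3$.

*Case $e=0$.* Put $r=g(24)$. Along the chain $\emptyset,3,13,14,24,124,134,1234$, the values of $g$ are
$$0,\ \ s,\ \ 1-s,\ \ s,\ \ r,\ \ 1-r,\ \ 1,\ \ 0 .$$
There are $4+s+r+|s-r|$ changes, so $s=r=0$. Hence $s_4=1$, the pair $24$ is an edge, and $g=g_4$.

*Case $e=1$.* Here $g(1234)=g(234)=g(134)=0$ and $g(124)=1-s$. Reversal therefore keeps $s_0=s_1=s_2=0$ and flips $s$, so we may take $s=0$. The path is 3–1–2–4 or 4–1–2–3. The second gives five changes along $\emptyset,12,13,23,123,124$ and is excluded. The first gives $g=g_2$. □

## 4 TWO REGIMES FOR THE FIFTH WEIGHT

The sets containing 5 form a copy of the four-cube, shifted by $t$ and carrying the opposite labels. We gain changes by moving between the two copies.

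### 4.1 REGIME I: THE SHIFT FITS INSIDE A STEP

**Proposition 2** (A small shift gives eight changes)**.** *If $t<\max(d_1,d_2)$, then $m\ge8$.*

*Proof.* Choose $i\in\{1,2\}$ with $t<d_i$. The size of $X\cap\{i,\dots,4\}$ rises by one on steps of type $i$ and is unchanged on all other steps. This has two consequences. Every chain of steps from $\emptyset$ to $1234$ has $5-i\ge3$ steps of type $i$. Also, the path function $g'=g+u_i+\dots+u_4$ changes on a step of type $i$ exactly when $g$ does not, and on any other step exactly when $g$ does.

By Proposition 1, choose such a chain on which $g'$ changes at least four times. Refine each step $X<Y$ of type $i$ to $X<X5<Y$. On this triple, $T$ changes twice if $g(X)=g(Y)$ and once otherwise. In both cases it changes once more than $g'$ did. Appending $12345$ gives one further change, so $m\ge4+3+1$. □

### 4.2 REGIME II: THE SHIFT CLEARS BOTH STEPS

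**Proposition 3** (A larger shift adds three changes)**.** *If $t>\max(d_1,d_2)$, then $m\ge c+3$.*

*Proof.* Let $\ell(X)$ count the changes of $g$ up to $X$ in the sorted list of subsets of $1234$. The triples in Lemma 2(b) span a weight of $d_1+d_2=w_2$.

If $t>w_2$, take the triple with $\delta=1$. Then $C<A5$ and $T(C)\ne T(A5)$. List the subsets of $1234$ up to $C$, followed by the sets $X5$ with $X\ge A$. The number of changes along this chain is
$$\ell(C)+1+\big(c-\ell(A)\big)\ge c+3 .$$

If $t<w_2$, take the triple with $\delta=0$. Then $B<A5<C<B5$, and $T$ alternates on these four sets. Precede them by the subsets of $1234$ below $B$, and follow them by the sets $X5$ with $X>B$. This chain has $\ell(B)+3+(c-\ell(B))=c+3$ changes. □

## 5 THE TWO EXCEPTIONS

*Proof of the lower bound in Theorem 1.* Subset weights are distinct, so $t$ equals none of the boundary values in Section 4 or in Table 1. By Propositions 1–3, it remains to treat $g=g_2$ and $g=g_4$ with $t>w_2-w_1$.

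Both functions equal 1 on $4,13,34,124$. In addition, $g_2$ equals 1 on $12,14$, and $g_4$ equals 1 on $123,134$. All other values are 0, and adjoining 5 flips the value.

For each function, the ranges in Table 1 cover all remaining $t$. Each row is increasing by its stated range and $0<w_1<w_2<w_3<w_4$, and its labels alternate. Each row has nine entries, so $m\ge8$. □

Table 1: Alternating chains for $T=g_j+u_5$. Every row has labels $0,1,0,1,0,1,0,1,0$. An empty range can be ignored.

| $j$ | Range of $t$ | Chain |
|---|---|---|
| 2 | $t<w_2$ | ∅, 5, 3, 13, 23, 34, 134, 1345, 1234 |
| 4 | $w_2-w_1<t<w_2$ | ∅, 5, 2, 15, 12, 13, 23, 34, 234 |
| both | $w_2<t<w_3$ | ∅, 5, 3, 13, 23, 35, 45, 245, 345 |
| both | $w_3<t<w_4$ | ∅, 13, 23, 25, 24, 34, 45, 245, 345 |
| 2 | $w_4<t<w_1+w_4$ | ∅, 13, 23, 35, 135, 235, 1234, 1235, 1245 |
| 2 | $w_1+w_4<t$ | ∅, 13, 23, 34, 134, 35, 45, 245, 345 |
| 4 | $w_4<t<w_1+w_3$ | ∅, 13, 23, 34, 45, 134, 234, 245, 345 |
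| 4 | $w_1+w_3<t<w_2+w_3$ | ∅, 13, 23, 34, 45, 145, 1234, 245, 345 |
| 4 | $w_2+w_3<t<w_2+w_4$ | ∅, 13, 23, 5, 24, 34, 45, 245, 345 |
| 4 | $w_2+w_4<t$ | ∅, 13, 23, 34, 234, 35, 45, 245, 345 |

## 6 RELATED WORK

**Multi-bias and multi-threshold units.** The bounds $K^*(n)\le2^n-1$ and $K^*(5)\ge8$ are Theorem 1 of Anonymous (2027). Appendix A follows their interpolation and crossing arguments, and they also normalize weights by signed permutations. Our contribution is the witness (1) and the argument of Sections 3–5, which replace their search and enumeration. Counting label changes along a projection is the classical multi-threshold model (Haring, 1966). Olafsson & Abu-Mostafa (1988) study its capacity, and Bohossian & Bruck (1997) study circuits built from such gates.

**Orders on subsets.** Generic positive weights induce the coherent Boolean term orders of Maclagan (1998), who counts 516 of them on five elements up to relabeling. Our steps are the covering relations of the well-known poset $M(4)$ (Stanley, 1980).

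**Path quadratic forms.** Path functions are the four-variable case of the functions that Davis & Jedwab (1999) use to describe Golay complementary sequences. We need only the elementary properties proved in Lemma 2.

## 7 CONCLUSION

The eight-knot bound follows from a four-chain average, a shift argument, and ten explicit chains. It holds for all real weights and thresholds. Our witness differs from the truth table of Anonymous (2027), and we do not determine the exact value of $K^*(5)$.

## A PROOFS OF THE ONE-DIMENSIONAL FACTS

### A.1 The upper bound in Theorem 1

Take $w_i=2^{i-1}$. By uniqueness of binary expansions, the $N=2^n$ projections are distinct. Call them $z_1<\dots<z_N$, with labels $y_1,\dots,y_N$, and put
$$F(z)=\sum_{k=1}^{N-1}a_k\,\mathrm{ReLU}(z-z_k).$$
Then $F(z_1)=0$. The $k$-th hinge vanishes at $z_1,\dots,z_k$ and is positive at $z_{k+1}$. We can therefore choose $a_1,a_2,\dots$ in turn so that $F(z_{k+1})=y_{k+1}-y_1$. With threshold $\theta=\tfrac12-y_1$, this unit represents the target using $2^n-1$ branches. □

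### A.2 Proof of Lemma 1

Raise $\theta$ slightly so that no label changes and no vertex has $F(\langle w,x\rangle)=\theta$. By continuity, we can then perturb $w$ so that all projections are distinct and the labels stay the same.

The function $F$ is continuous, with a constant leftmost piece followed by at most $K$ affine pieces. A change from 0 to 1 between consecutive projections requires a piece of positive slope meeting the open interval between them. A change from 1 to 0 requires a piece of negative slope. Successive changes have opposite directions, so their pieces are distinct and occur from left to right. Hence there are at most $K$ changes. □
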